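\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pr}{\ensuremath{\mathrm{Pr}}}
\newcommand{\bn}{\ensuremath{\mathcal{B}}}
\newcommand{\rel}{\ensuremath{\mathbf{I^+}}}
\newcommand{\wmax}{\ensuremath{W_{\mathrm{max}}}}
\newcommand{\wexp}{\ensuremath{W_{\mathrm{exp}}}}
\newcommand{\yes}{{\em yes}}
\newcommand{\no}{{\em no}}
\newcommand{\pspace}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\bpp}{\ensuremath{\mathsf{BPP}}}
\newcommand{\relim}{\textsc{Relevance Elimination}}
\newcommand{\erelim}{\textsc{Expected Relevance Elimination}}
\newcommand{\ssat}{\textsc{Gap-Ssat}}

\newcommand{\dproblem}[3]{
\begin{quote}
\begin{flushleft}
  \noindent \textsc{#1}\\
  \textbf{Instance: }#2.\\
  \textbf{Question: }#3?
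\end{flushleft}
\end{quote}}

\begin{document}

\begin{frontmatter}

\title{Reaching weak MAP-independence with few observations is PSPACE-complete in binary naive Bayes networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Bayesian network, an unobserved variable is relevant to the most probable explanation if observing it could change that explanation. When no single variable is relevant, the explanation is weakly MAP-independent. Kwisthout, who introduced these notions, raised the question of how observations can reduce the set of relevant variables. We study the number of adaptively chosen observations, of relevant or irrelevant variables, that is needed to empty this set. Deciding whether a given number suffices, in the worst case or in expectation, is \pspace-complete. This holds already for naive Bayes networks with a binary hypothesis, $n$ binary features, and parameters of $\mathcal{O}(\log n)$ bits. In these networks it is even \pspace-hard to approximate either optimum within a factor $\max\{n,1/\alpha\}^{1-\epsilon}$, for every fixed $\epsilon>0$, where $\alpha$ is the smallest conditional probability. For the expected number this bound is nearly tight, as a fixed order of observation is within a factor $\min\{n,16/\alpha\}$ of the optimum. By contrast, in the same networks strong MAP-independence can be reached by a polynomial-time policy that is optimal in the worst case.
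\end{abstract}

\begin{highlights}
\item The least number of observations needed to reach weak MAP-independence is \pspace-hard to approximate within $n^{1-\epsilon}$, even in binary naive Bayes networks.
\item In such networks a fixed order needs at most $16/\alpha$ observations in expectation if all conditional probabilities are at least $\alpha$.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A decision support system rarely has all the facts when it gives its advice. A physician who is presented with a diagnosis will therefore want to know which of the missing test results might overturn it. If there are many, she will also want to know which tests to order so that this doubt is removed soon. The first question is about justifying a decision, and the second is about acting on that justification.

For Bayesian networks, Kwisthout \cite{Kwisthout23} formalized the first question by means of {\em MAP-independence}. The most probable explanation is {\em weakly} MAP-independent from a set of variables if none of them can change it when observed on its own. It is {\em strongly} MAP-independent if they cannot do so jointly either. He proved a decision variant of the strong notion $\textrm{co-}\mathsf{NP^{PP}}$-complete, whereas the weak notion can be tested with a linear number of MAP computations. Renooij \cite{Renooij22} and Valero-Leal and colleagues \cite{Valero23} went on to develop methods for finding relevant and irrelevant sets. The second question appears in \cite{Kwisthout23} as future work. There it is asked whether an observation can shrink a large set of relevant variables, and work by Janssen is reported on heuristics, such as the Gini index, for choosing the variable to observe. We are not aware of any guarantee for such heuristics, or of a complexity result for the problem that they address.

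Related forms of evidence gathering are known to be hard. Van der Gaag and Bodlaender \cite{Gaag11} studied the complexity of deciding when to stop testing. The same-decision probability is $\mathsf{NP}$-hard to compute in naive Bayes networks \cite{Chen14}. Value of information is $\#\mathsf{P}$-hard to compute in naive Bayes networks, and optimizing it over conditional plans is $\mathsf{NP^{PP}}$-hard in polytrees \cite{Krause09}. Closest to our problem are two \pspace-hardness results from outside the field. One is for the optimal decision tree depth of a Boolean circuit \cite{Loff25}, which amounts to reaching strong MAP-independence in a network that mimics the circuit. The other is for adaptive policies in stochastic packing \cite{Dean05}.

In this paper we determine how well observations can be chosen if the goal is to leave no relevant variable. We consider {\em binary naive Bayes networks}, in which MAP and both forms of MAP-independence take only a linear number of arithmetic operations. Any unobserved variable may be chosen at each step. We show that for every fixed $0<\epsilon<1/2$ it is \pspace-hard to tell networks in which $n^{\epsilon}$ observations always suffice from networks in which every policy needs $n^{1-\epsilon}$ observations on average. The tractability of weak MAP-independence thus does not extend from testing it to attaining it, even with one hypothesis variable, tree-width one, and cardinality two. Unless $\pspace=\bpp$, no polynomial-time selection rule improves on the trivial approximation ratio $n$ by a polynomial factor.

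We also show that, within this class of networks, little can be added to the lower bound. The reduction uses outcomes of small probability, and for the expected number of observations this is unavoidable. It uses logarithmically many bits per parameter, and with asymptotically fewer the problem can be solved in time $2^{n^{o(1)}}$. Finally, it depends on the {\em weak} notion. For the strong notion, known results on threshold functions give efficient policies with good guarantees.

Section \ref{sec:prelim} fixes our notation. Section \ref{sec:observing} introduces observation policies and illustrates the source of the difficulty on a small network. Section \ref{sec:formal} contains the problem definitions, the lower bound, and the algorithms. Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries and notation}
\label{sec:prelim}

Let \bn\ be a Bayesian network with rational parameters, hypothesis variables $\mathbf{H}$, evidence $\mathbf{e}$ of positive probability, and a set $\mathbf{R}$ of further variables that can be observed. The {\em MAP explanation} is $\mathrm{argmax}_{\mathbf{h}}\,\pr(\mathbf{h}\mid\mathbf{e})$, with ties broken by a fixed lexicographic order. An unobserved variable in $\mathbf{R}$ is {\em relevant} if two of its values, added to the evidence, give different MAP explanations. Outcomes of probability zero are ignored throughout. We write \rel\ for the set of relevant variables.

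The explanation is {\em weakly MAP-independent} from the unobserved part of $\mathbf{R}$ if $\rel=\varnothing$. It is {\em strongly MAP-independent} if all joint value assignments to that part give the same explanation \cite{Kwisthout23}.

A {\em binary naive Bayes network} has a root $H$ with values $T$ and $F$, and binary children $\mathbf{R}=\{X_1,\ldots,X_n\}$. We assume that all parameters are strictly positive, and write $\alpha$ for the smallest entry in the tables of the children. The {\em weight} of an outcome $x$ is $\ln(\pr(x\mid T)/\pr(x\mid F))$. Every child has an outcome $1$ of weight $u\geq 0$ and an outcome $0$ of weight $-d\leq 0$, and we call $u+d$ its {\em spread}. Any $u,d>0$ are realized by the table with
\begin{equation}
\label{eq:table}
\pr(1\mid T)=\frac{1-\exp(-d)}{1-\exp(-u-d)},\qquad \pr(1\mid F)=\exp(-u)\,\pr(1\mid T).
\end{equation}
The posterior log-odds $\lambda$ of $T$ equal the prior log-odds plus the weights of the observed outcomes. The explanation is $T$ if $\lambda\geq 0$, and $F$ otherwise. Hence an unobserved child is relevant if and only if
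\begin{equation}
\label{eq:relevant}
-u\leq\lambda<d.
\end{equation}

The class \pspace\ contains the problems that are decidable in polynomial space, and includes $\mathsf{NP^{PP}}$ and its complement. The class \bpp\ contains those that are decidable in randomized polynomial time with bounded error. We use one fact about random walks \cite[Ch.~III]{Feller68}: the partial sums of $c$ independent fair $\pm1$ steps are all non-negative with probability
\begin{equation}
\label{eq:ballot}
2^{-c}\binom{c}{\lfloor c/2\rfloor}\geq\frac{1}{c+1}.
\end{equation}

\section{Observing until no variable is relevant}
\label{sec:observing}

A {\em policy} selects an unobserved variable in $\mathbf{R}$ as a function of the outcomes seen so far. Its {\em cost} on a joint value assignment to $\mathbf{R}$ is the number of observations after which \rel\ is empty for the first time. We write \wmax\ for the least worst-case cost of a policy, and \wexp\ for the least expected cost under $\pr(\cdot\mid\mathbf{e})$. Clearly $\wexp\leq\wmax\leq|\mathbf{R}|$. If \rel\ is initially non-empty then $\wexp\geq1$, so every policy is within a factor $|\mathbf{R}|$ of both optima.

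It is tempting to observe only relevant variables, but this can be very costly. Take a binary naive Bayes network with prior log-odds $3/2$ and the following children: a variable $A$ with weights $\{3,-1\}$, a variable $K$ with weights $\{3,-4\}$, and variables $B_1,\ldots,B_N$ with weights $\{3,-3\}$. (Reading these as logarithms to base $4$ makes all parameters rational.) All children except $A$ are relevant. Yet two observations suffice if we start with $A$. If $\lambda$ rises to $9/2$, nothing is relevant any more. If it drops to $1/2$, we observe $K$ and arrive at $\pm7/2$, where again nothing is relevant.

Now suppose that a policy observes only relevant variables. The outcomes can keep $\lambda$ in $\{-3/2,3/2\}$ until $K$ is observed, because $A$ is relevant only at the first of these two values. From then on, outcomes that oppose the sign of $\lambda$ keep it in $(-3,3)$, where every unobserved $B_j$ is relevant. In the worst case this policy needs at least $N$ observations.

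The example contains the two effects on which our reduction is built. First, the variable $K$ is certain to empty \rel\ only if $\lambda$ has been steered to a narrow target. Second, a test acts as a deterministic step if one of its outcomes empties \rel, since only the other outcome calls for further planning. Whether a test acts in this way depends on $\lambda$, and this allows us to impose an order on the observations.

\section{Formal problem definition and results}
\label{sec:formal}

We study the following two decision problems.

\dproblem{\relim}
{A Bayesian network \bn\ with hypothesis variables $\mathbf{H}$, evidence $\mathbf{e}$, and observable variables $\mathbf{R}$; a rational number $k$}
{Is $\wmax\leq k$}

\dproblem{\erelim}
{The same}
{Is $\wexp\leq k$}

\subsection{Computational complexity}

We reduce from a gap version of stochastic satisfiability \cite{Papadimitriou85}. Each variable of a CNF formula $\phi(x_1,\ldots,x_r)$ is labelled {\em existential} or {\em random}, and the variables receive their values in order. A random variable is set by a fair coin. An existential variable is set by a player who knows all earlier values.

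\dproblem{\ssat}
{A labelled CNF formula $\phi$, such that either some strategy satisfies $\phi$ with certainty or every strategy satisfies $\phi$ with probability at most $1/2$}
{Does the first case hold}

This problem is \pspace-hard. By Shamir's theorem \cite{Shamir92}, every language in \pspace\ has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. The coins of the verifier become random variables and the messages of the prover become existential ones. The verifier's final test is written in CNF with auxiliary existential variables, which come last. The use of such gap games to prove inapproximability is due to Condon and colleagues \cite{Condon97}.

The reduction passes through a one-player {\em token game}. The game is given by an integer start position $z_0\geq1$, a number $c$ of coins, and $m$ {\em moves}. Move $i$ is a triple of integers $(a_i,b_i,t_i)$ with $1\leq a_i\leq b_i$ and $a_i+t_i\geq0$. With the token at position $y$, the player may
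\begin{itemize}
\item make an unused move $i$ with $a_i\leq y\leq b_i$, which takes the token to $y+t_i$;
\item toss an unused coin, which takes the token to $y-1$ or $y+1$ with equal probability; or
\item give up.
\end{itemize}
The player wins as soon as the token is at $0$, and loses if it never gets there. As in Schaefer's reduction for Geography \cite{Schaefer78}, the moves that have been used up will record a truth assignment.

\begin{lemma}
\label{lem:game}
From a \ssat\ instance $\phi$ one can compute in polynomial time a token game and a rational number $0<\gamma\leq1/(c+1)$ with the following properties. The integers in the game, and $1/\gamma$, are bounded in absolute value by a polynomial in the size of $\phi$. For a \yes-instance the player can win with certainty. For a \no-instance every strategy loses with probability at least $\gamma$.
\end{lemma}

\begin{proof}
Repeat clauses until their number $C\geq2$ is a power of two, and make them the leaves of a complete binary tree. Let $c$ be $\log_2C$ plus the number of random variables.

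We use the first few positive multiples of $c+3$ as {\em sites}. There is a site $v_j$ for each variable $x_j$, there are two sites $p_\ell$ and $q_\ell$ for each literal $\ell$, and there is a site for each node of the tree. The site of the root is also called $v_{r+1}$. The sites of random variables and of internal tree nodes are {\em chance sites}. The token starts at $v_1$. Writing $y\to y'$ for the move $(y,y,y'-y)$, the moves are as follows:
\begin{enumerate}
\item $v_j\to p_{x_j}$ and $v_j\to p_{\neg x_j}$, for existential $x_j$;
\item $v_j-1\to p_{x_j}$ and $v_j+1\to p_{\neg x_j}$, for random $x_j$;
\item for each literal $\ell$ of $x_j$, the {\em bridge} $(p_\ell,\,p_\ell+1,\,q_\ell-p_\ell)$, together with $q_\ell\to v_{j+1}$ and $q_\ell+1\to0$;
\item $g-1\to g'$ and $g+1\to g''$, for each internal tree node $g$ with children $g'$ and $g''$;
\item $g\to p_\ell+1$, for each leaf $g$ and each literal $\ell$ in its clause.
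\end{enumerate}

Call a toss {\em proper} if the token is on a chance site. As long as all tosses are proper, the token visits $v_1,\ldots,v_{r+1}$ in order. For each variable it crosses the bridge of exactly one literal, which we declare false. That literal is chosen by the player for an existential variable and by a coin for a random one. The token then descends to a uniformly random clause and moves to $p_\ell+1$ for one of its literals. From there it can continue to $q_\ell+1$ and to $0$ if and only if the bridge of $\ell$ is unused, that is, if $\ell$ is true. Such a play uses $c$ coins. This proves the claim for \yes-instances.

Now take a \no-instance and any strategy. If the strategy is changed so that it gives up instead of making its first improper toss, then by the above it loses with probability at least $1/(2C)$. So with at least this probability the original strategy either loses or makes an improper toss.

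At the first improper toss the token is at some $y\in\{g-1,g,g+1\}$, where $g$ is a site and $y$ is not a chance site. Let $\sigma=1$ if $y=g+1$, and $\sigma=-1$ otherwise. None of the positions $y+\sigma,\ldots,y+c\sigma$ equals $0$ or permits a move. By \eqref{eq:ballot}, with probability at least $1/(2(c+1))$ the token steps in direction $\sigma$ and never returns to $y$, so that the player loses. We may therefore take $\gamma=1/(4C(c+1))$.
\end{proof}

As an example, let $\phi_{ex}=(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$, with $x_1$ random and $x_2$ existential. If the first coin sends the token over the bridge of $x_1$, the player crosses the bridge of $\neg x_2$. The bridges of $x_2$ and $\neg x_1$ are then still available, one for each clause.

We now construct a binary naive Bayes network $\bn_\phi$ from the token game. Put $L=c+\max_i\max\{z_0,b_i,b_i+t_i\}$. The token always stays in $[0,L]$, and $|t_i|\leq L$. Define
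\[
o_i=5L(m+i),\qquad \Delta=4\Big(z_0+1+c+\sum_{i=1}^m(2o_i+t_i)\Big),\qquad M=20\Delta .
\]
The children of $H$ are listed in Table \ref{tab:scores}. There are $n=2N+k$ of them, where $k=2m+c+1$ and $N$ is chosen later. Every outcome has an integer {\em score} and is classified as a {\em step} or a {\em jump}. The {\em total score} $S$ is $4z_0+1/2$ plus the scores of the observed outcomes.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Variable & Number & Steps & Jumps\\
\hline
$D_i$ & one per move & $-4o_i$ & $M-4a_i+1$\\
$U_i$ & one per move & $4(o_i+t_i)$ & $-M+4(o_i-b_i)-3$\\
coin & $c$ & $4$ and $-4$ & none\\
upward sentinel & $N$ & $0$ & $M$\\
downward sentinel & $N$ & $0$ & $-M$\\
$K$ & $1$ & none & $M$ and $-M-1$\\
\hline
\end{tabular}
\caption{The children in $\bn_\phi$ and the scores of their two outcomes.}
\label{tab:scores}
\end{table}

An outcome with score $w\neq0$ gets weight $w/M$. The step of a sentinel gets weight $\pm1/(10nM)$, with the sign opposite to that of its jump. The tables follow from \eqref{eq:table}, and the prior log-odds are $(4z_0+1/2)/M$. Finally, we round the parameters to $\mathcal{O}(\log(nM))$ bits, in such a way that every probability changes by a factor within $\exp(\pm1/(20nM))$ and equal tables stay equal. This precision suffices because, as the next proof shows, all probabilities exceed $1/(20nM)$.

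\begin{lemma}
\label{lem:tables}
In $\bn_\phi$ all parameters are at least $1/(20nM)$, all likelihood ratios lie in $[1/3,3]$, and $\pr(H=T)\geq1/2$. After any observations, $\lambda$ and $S$ have the same sign. Moreover, given $H=T$:
\begin{enumerate}
\item[(a)] with probability at least $1/2$, no variable other than $K$ jumps;
\item[(b)] each jump of a variable $D_i$, $U_i$, or $K$ has probability at least $1/M$;
\item[(c)] each sequence of at most $c$ coin outcomes has at least half the probability that it has for fair coins.
\end{enumerate}
\end{lemma}

\begin{proof}
Rounding changes each weight, and the prior log-odds, by at most $1/(10nM)$. Together with the steps of the sentinels, this gives $|M\lambda-S|\leq(2n+1)/(10n)<1/2$. Since $S$ is an integer plus $1/2$, the signs agree. In particular $\pr(H=T)\geq1/2$. No weight exceeds $1+2/M<\ln3$ in absolute value.

Consider a variable with one step and one jump, and let $s$ be the absolute weight of its step before rounding. Then $s\leq1/20$, and the absolute weight of its jump lies in $[0.95,1]$. Substitution in \eqref{eq:table} shows that, under either value of $H$, the jump has probability between $0.53s$ and $1.7s$. After rounding it lies between $s/2$ and $2s$. These jump probabilities therefore sum to at most $2(\Delta/M+1/(10M))<1/2$, which gives (a). For $D_i$ and $U_i$ we have $s\geq4/M$, and both outcomes of $K$ have probability at least $1/5$ under either value of $H$. This gives (b).

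Each outcome of a coin has probability at least $\frac12\exp(-5/M)$ under either value of $H$, and $M\geq80c$. This gives (c). The lower bound on the parameters follows from these estimates, from $s\geq1/(10nM)$, and from the fact that the prior is close to uniform.
\end{proof}

We record three properties of the scores. The first is that the initial score and the steps together contribute at most $\Delta$ in absolute value, while each jump is within $\Delta$ of $\pm M$. Hence
\begin{equation}
\label{eq:level}
|S-jM|\leq M/4\quad\text{after at most four jumps,}
\end{equation}
where $j$ is the number of upward jumps minus the number of downward jumps.

The second concerns the situation before the first jump, when $S=4z+1/2$ for an integer $z$. We then say that $D_i$ is {\em enabled} if $z\geq a_i$, and that $U_i$ is {\em enabled} if $z\leq b_i-o_i$. Their jumps lead to the total scores $M+4(z-a_i)+3/2$ and $-M+4(z-b_i+o_i)-5/2$, respectively. So the jump of $D_i$ or $U_i$, if it is the first jump, leads to
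\begin{equation}
\label{eq:guard}
|S|>M+1\ \text{ if the variable is enabled,}\qquad |S|<M\ \text{ if it is not.}
\end{equation}

The third is that
\begin{equation}
\label{eq:key}
\text{if $|S|<M$ and $S\neq1/2$, then one jump of $K$ keeps $|S|<M$.}
\end{equation}
Indeed, we can take the upward jump if $S<0$ and the downward jump if $S>1$.

\begin{theorem}
\label{thm:gap}
Fix $0<\epsilon<1/2$. Given a binary naive Bayes network with $n$ children and no evidence, it is \pspace-hard to distinguish between the following two cases.
\begin{enumerate}
\item[(i)] Some policy empties \rel\ within $n^{\epsilon}$ observations, whatever their outcomes.
\item[(ii)] Every policy has expected cost at least $n^{1-\epsilon}$. Moreover, under every policy, with probability at least $n^{-\epsilon}$ there are at least $n/5$ relevant variables throughout the first $\lfloor n/5\rfloor$ observations.
\end{enumerate}
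This holds even if the parameters have $\mathcal{O}(\log n)$ bits, $\alpha\geq n^{-1-\epsilon}$, and all likelihood ratios lie in $[1/3,3]$.
\end{theorem}

\begin{proof}
By decreasing $\epsilon$ we may assume that $1/\epsilon$ is an integer. Let $\phi$ be a \ssat\ instance, and put $\rho=\gamma/(4M)$. Note that $k$, $M$, and $\rho$ do not depend on $N$. Choose the least $N\geq2k$ for which
\[
n^{\epsilon}\geq\max\{k,\ 20M,\ 10/\rho^5\}.
\]
Then $\bn_\phi$ can be constructed in polynomial time, and by Lemma \ref{lem:tables} it obeys the stated restrictions.

\medskip\noindent
{\em A \yes-instance gives case (i).} We follow a winning strategy for the token game, keeping $z$ equal to the position of the token. For a toss we observe a coin. For move $i$ we observe $D_i$ and then $U_i$. Since $a_i\leq z\leq b_i$ at the start of the move, both are enabled when they are observed. If either jumps, then $|S|>M+1$ by \eqref{eq:guard}, and no variable is relevant. Otherwise $z$ has changed by $t_i$, as required.

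When the token reaches $0$ we have $S=1/2$, and we observe $K$. This gives $|S|=M+1/2$. All remaining scores are at most $M$ in absolute value, so $\rel=\varnothing$. We have used at most $k\leq n^\epsilon$ observations.

\medskip\noindent
{\em A \no-instance gives case (ii).} Fix a policy, and let it continue until all variables are observed. We claim that
\begin{equation}
\label{eq:claim}
\pr\big(|S|<M\text{ at all times}\mid H=T\big)\geq\rho^5 .
\end{equation}
This implies (ii). The event in \eqref{eq:claim} has unconditional probability at least $\rho^5/2\geq5n^{-\epsilon}$. Since $N\geq2n/5$, at least $n/5$ sentinels of each kind remain unobserved during the first $\lfloor n/5\rfloor$ observations. While $|S|<M$, all those whose jump opposes the sign of $S$ are relevant. The cost then exceeds $n/5$, so the expected cost is at least $n^{1-\epsilon}$.

To prove \eqref{eq:claim}, we condition on $H=T$ and divide the run into phases. In each phase certain variables are {\em triggers}. The phase ends when a trigger has been observed or no variable is left. We call a phase {\em good} if $|S|<M$ after each of its observations, its trigger (if there is one) jumps, and nothing else in it jumps. We will show that, given any history of good phases, the next phase is good with probability at least $\rho$. We will also see that at most five good phases make up the whole run, with at most four jumps, so that \eqref{eq:level} applies.

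The estimate is the same in every phase. Given the history, the unobserved variables are independent and have their original distributions. The coins have equal tables. Their outcomes, listed in the order in which they will be observed, are therefore independent of each other and of all other variables. Let $Q$ be the event that no unobserved variable other than $K$ takes its jump value. For each phase we specify an event $E$ about the list of future coin outcomes that has probability at least $\gamma$ for fair coins. Lemma \ref{lem:tables}(a) and (c) then give $\pr(Q\cap E)\geq\gamma/4$. We check that $Q\cap E$ implies the following:
\begin{quote}
$(*)$ Until the policy selects a trigger, nothing jumps and $|S|<M$. If it selects a trigger, then that trigger has a jump which keeps $|S|<M$.
\end{quote}
So $(*)$ has probability at least $\gamma/4$. Unlike $Q$ and $E$, the event $(*)$ is determined by the outcomes seen before the trigger is observed. Given those outcomes, the trigger makes the required jump with probability at least $1/M$, by Lemma \ref{lem:tables}(b). The phase is therefore good with probability at least $\gamma/(4M)=\rho$. It remains to specify the triggers and $E$.

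\smallskip\noindent
{\em The first phase.} The triggers are $K$ and every $D_i$ or $U_i$ that is not enabled when it is selected. We derive a strategy for the token game by running the policy, as follows.
\begin{itemize}
\item When the policy selects a trigger, give up.
\item When it selects a coin, toss a coin in the game and report the result.
\item When it selects any other variable, report its step. If the variable is $D_i$, also make move $i$ as soon as the token is in $[a_i,b_i]$.
\end{itemize}
Let $y$ be the position of the token, and suppose that it has not reached $0$. We show that we are always in one of three situations, starting in the first.
\begin{enumerate}
\item[(A)] $z=y$. No $U_j$ is enabled. If an enabled $D_i$ is observed, then $y\geq a_i$ and we pass to (B). Move $i$ is still unused at this point, because $D_i$ is observed only once.

\item[(B)] Either move $i$ is pending, with $y>b_i$ and $z=y-o_i$, or it has been made and $z=y-t_i-o_i$. Coins preserve this, since the token cannot pass $b_i$ without landing on it. In both cases $-L\leq z+o_i\leq2L$. So $z<0$, no $D_j$ is enabled, and no $U_j$ with $j>i$ is enabled. The variable $U_i$ can be enabled only if the move has been made, and its step then restores (A). If some $U_j$ with $j<i$ is observed, we give up the token game and pass to (C).

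\item[(C)] On entry, $z+5L(i-j)$ lies in $[-2L,3L]$, where $1\leq i-j<m$. The remaining coins change $z$ by at most $c\leq L$, so $-5Lm<z<0$ from now on. As $b_l-o_l<-5Lm$ for every move $l$, no $D_l$ or $U_l$ is enabled again.
\end{enumerate}
Steps of sentinels change nothing in any of these situations. Hence $z=0$ occurs only if the token has reached $0$. Let $E$ be the event that the derived strategy loses. By Lemma \ref{lem:game} it has probability at least $\gamma$ for fair coins. On $Q\cap E$ we have $|S|\leq M/4$ and $S\neq1/2$ up to the selection of a trigger. Now $(*)$ follows from \eqref{eq:guard} and \eqref{eq:key}.

\smallskip\noindent
{\em The second and fourth phases.} By \eqref{eq:level}, these start with $3M/4\leq|S|<M$. Suppose that $S>0$. The triggers are $K$ and all $U_i$. Let $E$ be the event that no partial sum of the future coin scores is positive. By \eqref{eq:ballot} it has probability at least $\gamma$ for fair coins. The other non-triggers have non-positive steps. So on $Q\cap E$ the total score stays between $3M/4$ and its value at the start of the phase. Every trigger has a downward jump, which leads to $|S|\leq M/4$. This proves $(*)$. If $S<0$ the argument is symmetric, with $K$ and all $D_i$ as triggers.

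\smallskip\noindent
{\em The third and fifth phases.} The only trigger is $K$, if it is still unobserved, and $E$ is the certain event. On $Q$ we have $|S|\leq M/4$ until $K$ is selected. If this happens in the third phase, then both earlier jumps were made by variables $D_i$ or $U_i$. Each such jump is congruent to $1$ modulo $4$, and every step is a multiple of $4$. So $S-1/2\equiv2\pmod4$, and $(*)$ follows from \eqref{eq:key}. In a fifth phase $K$ has already been observed, so that phase lasts until the end of the run.

\smallskip
This establishes \eqref{eq:claim} and completes the proof.
\end{proof}

\begin{corollary}
\label{cor:complete}
\relim\ and \erelim\ are \pspace-complete. They remain so for binary naive Bayes networks without evidence and with parameters of $\mathcal{O}(\log n)$ bits.
\end{corollary}

\begin{proof}
For membership, note that probabilities, MAP explanations, and \rel\ can be computed in polynomial space by enumeration. The value \wmax\ is given by a minimax recursion of depth at most $|\mathbf{R}|$. For \wexp, let $V(\mathbf{e}')$ be $\pr(\mathbf{e}')$ times the optimal expected number of further observations given $\mathbf{e}'$. It is $0$ if $\pr(\mathbf{e}')=0$ or $\rel=\varnothing$, and otherwise
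\[
V(\mathbf{e}')=\pr(\mathbf{e}')+\min_X\sum_xV(\mathbf{e}',X=x).
\]
All these values are at most $|\mathbf{R}|$, and the product of the denominators of the parameters is a common denominator for them. A depth-first evaluation therefore takes polynomial space. Hardness follows from Theorem \ref{thm:gap} with $\epsilon=1/3$ and threshold $\lfloor n^{1/3}\rfloor$.
\end{proof}

A {\em selection rule} is an algorithm, possibly randomized, that takes a network and the outcomes so far and returns the next variable to observe. It need not know its own cost, so it requires a separate argument.

\begin{corollary}
\label{cor:approx}
Fix $0<\epsilon<1$. In binary naive Bayes networks it is \pspace-hard to approximate \wmax\ or \wexp\ within a factor $\max\{n,1/\alpha\}^{1-\epsilon}$. Unless $\pspace=\bpp$, no polynomial-time selection rule guarantees this ratio for the worst-case cost or for the expected cost.
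\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:gap} with $\delta=\epsilon/4$ in place of $\epsilon$. On its instances the stated factor is at most $n^{(1+\delta)(1-4\delta)}\leq n^{1-3\delta}$, whereas the optima in cases (i) and (ii) differ by a factor of at least $n^{1-2\delta}$. This proves the first claim. A selection rule with either guarantee has expected cost at most $n^{1-2\delta}$ in case (i), and at least $n^{1-\delta}$ in case (ii). Its cost never exceeds $n$. So running it on $\mathcal{O}(n^2)$ samples from the network distinguishes the two cases with bounded error.
\end{proof}

\subsection{Algorithm and algorithmic complexity}

In this sub-section all networks are binary naive Bayes networks. The algorithm below fixes the order of observation in advance, and uses the outcomes only to decide when to stop. Spreads and log-odds can be compared exactly by working with the corresponding ratios, so it runs in polynomial time.

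\medskip
\begin{algorithm}[H]
\SetAlgoLined
\KwIn{A binary naive Bayes network.}
\KwOut{Observations after which no variable is relevant.}
Number the children $X_1,\ldots,X_n$ in order of non-increasing spread\;
$j\leftarrow1$\;
\While{some unobserved child satisfies \eqref{eq:relevant}}
{
observe $X_j$ and update $\lambda$\;
$j\leftarrow j+1$\;
}
\caption{Observation in order of spread}
\label{alg:sort}
\end{algorithm}
\medskip

We analyse it with Erd\H{o}s's argument for the Littlewood--Offord problem \cite{Erdos45}. The reduction to fair coins is the one familiar from the Kolmogorov--Rogozin inequality.

\begin{theorem}
\label{thm:upper}
In a binary naive Bayes network, Algorithm \ref{alg:sort} makes at most $16/\alpha$ observations in expectation. Its expected cost is thus within a factor $\min\{n,16/\alpha\}$ of \wexp.
\end{theorem}

\begin{proof}
Cut the order into blocks of $\tau=\lfloor8/\alpha\rfloor$ variables. Condition on $H$ and on the outcomes before a block. We show that $\rel\neq\varnothing$ at the end of that block with probability at most $1/2$. The expected cost is then at most $2\tau\leq16/\alpha$.

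Let $a$ be the smallest spread in the block. If $a=0$ or the block is the last one, then no variable is relevant after it. Otherwise, by \eqref{eq:relevant}, a later variable can be relevant only if $\lambda\in[-a,a)$.

Both outcomes of each variable have probability at least $\alpha$. We may therefore generate each outcome by a fair coin with probability $2\alpha$, and from a residual distribution otherwise. Let $r$ be the number of variables in the block that use a fair coin. Condition on which variables these are, and on the outcomes of the others. Then $\lambda$ is a constant plus the sum of a uniformly random subset of $r$ numbers, each at least $a$. The subsets whose sums lie in a half-open interval of length $a$ form an antichain. By Sperner's theorem they make up a fraction of at most $2^{-r}\binom{r}{\lfloor r/2\rfloor}\leq(r+1)^{-1/2}$ of all subsets.

Since $r$ is binomially distributed, $\mathbb{E}[1/(r+1)]\leq1/(2\alpha(\tau+1))\leq1/16$. By Jensen's inequality, the probability that $\lambda\in[-a,a)$ is at most $2\sqrt{1/16}=1/2$.

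For the ratio, note that the algorithm makes no observation if \rel\ is initially empty, and that $\wexp\geq1$ otherwise.
\end{proof}

By Corollary \ref{cor:approx}, no polynomial-time selection rule lowers the exponent of $n$ or of $1/\alpha$ in this guarantee, unless $\pspace=\bpp$. Next we consider the precision of the parameters.

\begin{proposition}
\label{prop:types}
If the children in a binary naive Bayes network have at most $\theta$ distinct tables, then \wmax\ and \wexp\ can be computed in time $(n+1)^{2\theta}$ times a polynomial in the input size.
\end{proposition}

\begin{proof}
Children with equal tables are interchangeable. The recursions in the proof of Corollary \ref{cor:complete} therefore depend only on the number of outcomes $0$ and the number of outcomes $1$ seen for each table. They can be evaluated by dynamic programming over these at most $(n+1)^{2\theta}$ states.
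\end{proof}

With $\beta$ bits per parameter we have $\theta\leq4^{\beta}$. Both problems can thus be solved in polynomial time for constant $\beta$, and in time $2^{n^{o(1)}}$ for $\beta=o(\log n)$. So the precision in Theorem \ref{thm:gap} cannot be lowered to $o(\log n)$ bits, unless every problem in \pspace\ can be solved in time $2^{n^{o(1)}}$.

Finally, suppose that observation continues until the explanation is {\em strongly} MAP-independent from the remaining variables. This is the problem of evaluating a linear threshold function, and the following is an adaptation of known results. Optimality of the sorted order for threshold functions goes back at least to Fiat and Pechyony \cite{Fiat04}. Deshpande, Hellerstein, and Kletenik \cite{Deshpande14} give a polynomial-time policy that evaluates a linear threshold formula with integer coefficients, on independent Boolean inputs, at no more than three times the optimal expected cost.

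\begin{proposition}
\label{prop:strong}
For reaching strong MAP-independence in a binary naive Bayes network, observing in order of non-increasing spread minimizes the worst-case number of observations. There is also a polynomial-time selection rule whose expected number of observations is within a factor $6$ of the optimum.
\end{proposition}

\begin{proof}
At any moment, consider the closed interval between the least and the greatest value that $\lambda$ can have once all variables are observed. Strong MAP-independence holds if and only if this interval lies in $(-\infty,0)$ or in $[0,\infty)$.

Let an optimal policy need $w\geq1$ observations in the worst case, and let $X$ have the largest spread. Observe $X$ first, and then simulate the optimal policy, supplying the value of $X$ for free. Suppose that the simulation comes to a $w$-th paid observation, of a variable $Y$. The simulated policy has then not observed $X$, and it must be able to stop after either outcome of $Y$. Its two resulting intervals have length at least the spread of $X$, and they are translates of each other by the spread of $Y$. So they intersect, and give the same explanation. Hence $Y$ need not be observed, and $w$ observations in total suffice. The first claim follows by induction on the number of unobserved variables.

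For the second claim, note that every final value of $\lambda$ is the logarithm of a ratio of two integers of polynomial length. It is therefore $0$ or at least $2^{-p}$ in absolute value, for some $p$ polynomial in the input size. Adding $2^{-p-1}$ to the prior log-odds, and then rounding and scaling the weights, gives an equivalent threshold formula with integer coefficients. Apply the policy of \cite{Deshpande14} to this formula twice, once for $\pr(\cdot\mid T)$ and once for $\pr(\cdot\mid F)$. Alternate between the two runs until one of them stops. Given either value of $H$, the expected cost is at most $2\cdot3$ times that of any policy. Averaging over $H$ completes the proof.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

Weak MAP-independence is the cheaper of the two notions to test, but it can be far harder to plan for. In binary naive Bayes networks, sorting gives a worst-case optimal way to reach strong MAP-independence. In the same networks, the number of observations needed to reach weak MAP-independence is \pspace-hard to approximate within $n^{1-\epsilon}$. By case (ii) of Theorem \ref{thm:gap}, \pspace-hardness persists if the goal is only to guarantee, within a given number of observations, that fewer than a fifth of the variables are relevant. For the expected cost, Theorem \ref{thm:upper} traces the inapproximability to tests that have a very unlikely outcome.

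Several questions remain open. Our winning policies observe the coin variables while these are irrelevant, so the proof does not cover policies that are confined to relevant variables. The example in Section \ref{sec:observing} shows that this confinement can be expensive, but not how hard it is to optimize under it. We also do not know the complexity of \wmax\ when $\alpha$ is bounded away from zero, or when each test has equal sensitivity and specificity. Lastly, the proof of Proposition \ref{prop:strong} uses the fact that there are only two hypotheses. It would be interesting to know whether planning for strong MAP-independence becomes \pspace-hard in naive Bayes networks with some larger fixed number of them.

\begin{thebibliography}{99}

\bibitem{Chen14} S.~Chen, A.~Choi, A.~Darwiche. Algorithms and applications for the same-decision probability. {\em Journal of Artificial Intelligence Research} 49 (2014) 601--633.

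\bibitem{Condon97} A.~Condon, J.~Feigenbaum, C.~Lund, P.~Shor. Random debaters and the hardness of approximating stochastic functions. {\em SIAM Journal on Computing} 26 (1997) 369--400.

\bibitem{Dean05} B.~C.~Dean, M.~X.~Goemans, J.~Vondr\'ak. Adaptivity and approximation for stochastic packing problems. In {\em Proceedings of SODA}, 2005.

\bibitem{Deshpande14} A.~Deshpande, L.~Hellerstein, D.~Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In {\em Proceedings of SODA}, 2014.

\bibitem{Erdos45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. {\em Bulletin of the American Mathematical Society} 51 (1945) 898--902.

\bibitem{Feller68} W.~Feller. {\em An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd edition. Wiley, 1968.

\bibitem{Fiat04} A.~Fiat, D.~Pechyony. Decision trees: More theoretical justification for practical algorithms. In {\em Proceedings of ALT}, 2004.

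\bibitem{Gaag11} L.~C.~van der Gaag, H.~L.~Bodlaender. On stopping evidence gathering for diagnostic Bayesian networks. In {\em Proceedings of ECSQARU}, 2011.

\bibitem{Krause09} A.~Krause, C.~Guestrin. Optimal value of information in graphical models. {\em Journal of Artificial Intelligence Research} 35 (2009) 557--591.

\bibitem{Kwisthout23} J.~Kwisthout. Motivating explanations in Bayesian networks using MAP-independence. {\em International Journal of Approximate Reasoning} 153 (2023). arXiv:2208.03121.

\bibitem{Loff25} B.~Loff, A.~Milovanov. The hardness of decision tree complexity. In {\em Proceedings of STACS}, 2025.

\bibitem{Papadimitriou85} C.~H.~Papadimitriou. Games against nature. {\em Journal of Computer and System Sciences} 31 (1985) 288--301.

\bibitem{Renooij22} S.~Renooij. Relevance for robust Bayesian network MAP-explanations. In {\em Proceedings of PGM}, PMLR 186 (2022) 13--24.

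\bibitem{Schaefer78} T.~J.~Schaefer. On the complexity of some two-person perfect-information games. {\em Journal of Computer and System Sciences} 16 (1978) 185--225.

\bibitem{Shamir92} A.~Shamir. IP = PSPACE. {\em Journal of the ACM} 39 (1992) 869--877.

\bibitem{Valero23} E.~Valero-Leal, C.~Bielza, P.~Larra\~naga, S.~Renooij. Efficient search for relevance explanations using MAP-independence in Bayesian networks. {\em International Journal of Approximate Reasoning} 160 (2023) 108965.

\end{thebibliography}

\end{document}
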